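# A Short Proof, with Corrections, of a Subdifferentiation Theorem for the Infimal Convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a seven-part theorem of Hantoute and Zakaryan on the infimal convolution of two proper lower semicontinuous functions on a Banach space. The convolution is assumed finite near the reference point, and one function is assumed Lipschitz around the approximate minimizers. We give short proofs of four of the parts, after correcting a sign in one of them. The other three are false as published, even for polynomials on the real line. The same short argument proves corrected versions under the same hypotheses, and these reduce to the published statements when the minimizer is unique.

*Keywords:* Infimal convolution, Clarke subdifferential, strict differentiability, well-posedness, minimal time function.

*2020 Mathematics Subject Classification:* 49J52, 49J50, 90C31.

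## 1. Introduction

Hantoute and Zakaryan [4, Theorem 3.3] have related the subdifferentials and strict derivatives of the infimal convolution

$$\varphi(x):=(f\Box g)(x):=\inf_{z\in X}\{f(z)+g(x-z)\}$$

to those of $f$ and $g$. In their theorem $X$ is a Banach space, both functions are proper and lower semicontinuous (lsc), and $f$ is Lipschitz around the approximate minimizers. It is tacitly assumed that $\varphi>-\infty$ near $x$. The theorem builds on the work of Cibulka and Fabian [2] on the squared norm. Fréchet, proximal and limiting subdifferentials of $\varphi$ are studied in [5, 7].

Our aim is a simpler proof. The theorem cannot be proved in full as printed, because its assertions (iii), (v) and (vi) are false (Example 3.4). Write

$$D(z):=\partial_Cf(z)\cap\partial_Cg(x-z),$$

and let $\Pi(x)$ be the set of minimizers. Assertion (iii) claims that $\partial_C\varphi(x)$ lies in a single set $D(z)$, $z\in\Pi(x)$, whenever $\varphi$ is well-posed at $x$. Under that hypothesis we prove instead that

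$$\partial_C\varphi(x)\subset\overline{\operatorname{co}}^{\,*}\bigcup_{z\in\Pi(x)}D(z), \tag{1}$$

where $\overline{\operatorname{co}}^{\,*}$ denotes the weak\* closed convex hull. Under the hypotheses of (v) and (vi) we determine exactly when their conclusions hold. Assertions (i), (ii), (iv) and (vii) are proved in full, with a sign misprint corrected in (ii) and with a stronger conclusion in (i).

The simplification comes from two observations. First, approximate minimizers can be translated together with the base point. This follows from the inequality that makes $\varphi$ Lipschitz, and it gives strict Fréchet differentiability with no further estimate. Second, $f$ and $g$ can be perturbed at the same time. One passage to the limit then gives (i) and (1), and these two statements contain the corrected (v) and (vi).

Testing the infimum at an approximate minimizer is a standard device, used in [4, 7] and, according to [4], in [2]. Convex hull estimates such as (1) are familiar for pointwise maxima [3, Section 2.8]; see also [1] for marginal functions. Remark 3.6 says which steps are taken from earlier work.

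Section 2 contains the notation and the translation lemma. Section 3 contains the proof and the counterexample. Section 4 records the consequences for minimal time functions.

## 2. Notations and preliminary results

Let $X$ be a Banach space with closed unit ball $\mathbb B$, and let $B(x,r)$ denote an open ball. Let $f,g\colon X\to\mathbb R\cup\{+\infty\}$ be proper, and put $\varphi:=f\Box g$. For $\eta\ge0$ set

$$\Pi_\eta(u):=\{z\in X: f(z)+g(u-z)\le\varphi(u)+\eta\},\qquad \Pi(u):=\Pi_0(u).$$

Suppose that $\varphi(u)$ is finite. Then $\Pi_\eta(u)\neq\emptyset$ for $\eta>0$. Since $\varphi(u+a+b)\le f(z+a)+g(u-z+b)$, every $z\in\Pi_\eta(u)$, $\eta\geq 0$, satisfies

$$\varphi(u+a+b)-\varphi(u)\le[f(z+a)-f(z)]+[g(u-z+b)-g(u-z)]+\eta\quad(a,b\in X). \tag{2}$$

**Definition 2.1.** Let $\varphi(x)$ be finite. A sequence $(z_n)$ is *minimizing* if $f(z_n)+g(x-z_n)\to\varphi(x)$. The value $\varphi(x)$ is *attained* at $z$ if $z\in\Pi(x)$, and *strongly attained* at $z$ if all minimizing sequences converge to $z$. The function $\varphi$ is *well-posed* at $x$ if each minimizing sequence has a convergent subsequence.

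Our standing hypothesis at $x$ is that, for some $\varepsilon,L>0$:

**(H)** $\varphi(x)<+\infty$, $\varphi>-\infty$ on $B(x,\varepsilon)$, and $f$ is finite and $L$-Lipschitz on
$$U_\varepsilon:=\bigcup_{u\in B(x,\varepsilon)}\Pi_\varepsilon(u)+\varepsilon\mathbb B .$$

**Lemma 2.2.** *Under* (H), *$\varphi$ is finite and $L$-Lipschitz on $V:=B(x,\varepsilon/2)$, and*

$$\Pi_\eta(u)+(v-u)\subset\Pi_{\eta+2L\|v-u\|}(v)\qquad(u,v\in V,\ 0<\eta\le\varepsilon). \tag{3}$$

**Proof.** Let $u,v\in V$ with $\varphi(u)$ finite, and let $z\in\Pi_\eta(u)$. Both $z$ and $z+v-u$ lie in $U_\varepsilon$, so

$$\varphi(v)\le f(z+v-u)+g(u-z)\le\varphi(u)+L\|v-u\|+\eta .$$

Taking $u=x$ shows that $\varphi$ is finite on $V$, and letting $\eta\downarrow0$ shows that it is $L$-Lipschitz there. The right-hand side is therefore at most $\varphi(v)+2L\|v-u\|+\eta$, which gives (3). $\square$

For a function $\psi$ finite at $u$, and for $t>0$, write

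$$\Delta_t\psi(u;h):=\frac{\psi(u+th)-\psi(u)}{t}.$$

The Clarke–Rockafellar derivative of an lsc function $\psi$ is

$$\psi^\uparrow(u;h):=\sup_{\theta>0}\ \limsup_{\substack{t\downarrow0,\ w\to u\\ \psi(w)\to\psi(u)}}\ \inf_{\|v-h\|\le\theta}\Delta_t\psi(w;v).$$

If $\psi$ is Lipschitz near $u$, its Clarke and Michel–Penot derivatives are

$$\psi^\circ(u;h):=\limsup_{t\downarrow0,\ w\to u}\Delta_t\psi(w;h)=\psi^\uparrow(u;h),\qquad
\psi^\diamond(u;h):=\sup_{k\in X}\limsup_{t\downarrow0}\Delta_t\psi(u+tk;h).$$

The subdifferentials $\partial_C\psi(u)$, $\partial_{MP}\psi(u)$ and $\partial_G\psi(u)$ consist of the elements of $X^*$ majorized by $\psi^\uparrow(u;\cdot)$, $\psi^\diamond(u;\cdot)$ and $\liminf_{t\downarrow0}\Delta_t\psi(u;\cdot)$, respectively. The set $\partial_F\psi(u)\subset\partial_G\psi(u)$ consists of those $\zeta\in X^*$ for which $\psi(u+h)-\psi(u)\ge\langle\zeta,h\rangle+o(\|h\|)$.

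A function $\psi$ that is Lipschitz near $u$ is called:

- *regular* at $u$ if $\lim_{t\downarrow0}\Delta_t\psi(u;h)=\psi^\circ(u;h)$ for all $h$;
- *strictly Hadamard differentiable* at $u$, with $\psi'_{sH}(u)=\zeta\in X^*$, if $\Delta_t\psi(w;h)\to\langle\zeta,h\rangle$ as $w\to u$ and $t\downarrow0$, uniformly for $h$ in compact sets;
- *strictly Fréchet differentiable* at $u$, with $\psi'_{sF}(u)=\zeta\in X^*$, if for every $\lambda>0$ the function $\psi-\zeta$ is $\lambda$-Lipschitz on some neighborhood of $u$.

A function $\psi$ is *uniformly Gâteaux differentiable* on a set $W$ if it is Gâteaux differentiable at each point of $W$ and, for each $h$, the convergence $\Delta_t\psi(w;h)\to\langle\psi'_G(w),h\rangle$ as $t\downarrow0$ is uniform in $w\in W$.

Apart from the Hahn–Banach theorem, we use only three basic facts, each concerning a single function.

**(F1)** If $\psi$ is Lipschitz near $u$, then $\partial_{MP}\psi(u)\subset\partial_C\psi(u)$. These sets are nonempty, convex and weak\* compact, with support functions $\psi^\diamond(u;\cdot)$ and $\psi^\circ(u;\cdot)$ ([6], [3, Proposition 2.1.2]).

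**(F2)** Such a $\psi$ has strict Hadamard derivative $\zeta$ at $u$ if and only if $\partial_C\psi(u)=\{\zeta\}$ ([3, Proposition 2.2.4]).

**(F3)** If $\psi$ is lsc and finite at $u$, then $\psi^\uparrow(u;\cdot)$ is sublinear, in the sense that its epigraph is a convex cone containing the origin. It is the support function of $\partial_C\psi(u)$ whenever that set is nonempty ([8], [3, Section 2.9]).

## 3. (Sub)differentiability of the infimal convolution

Recall that $D(z)=\partial_Cf(z)\cap\partial_Cg(x-z)$. The following proposition treats $f$ and $g$ together.

**Proposition 3.1.** *Assume* (H) *and let $f,g$ be lsc. Suppose that $u_n\to x$, $t_n\downarrow0$, $z_n\in\Pi_{t_n^2}(u_n)$ and $z_n\to z$. Then $z\in\Pi(x)$, and for every $h\in X$ there is $\zeta\in D(z)$ such that*

$$\limsup_{n\to\infty}\Delta_{t_n}\varphi(u_n;h)\le\langle\zeta,h\rangle .$$

**Proof.** For large $n$ the ball $z_n+\varepsilon\mathbb B$ lies in $U_\varepsilon$ and is a neighborhood of $z$. So $f$ is $L$-Lipschitz near $z$, and by Lemma 2.2

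$$g(u_n-z_n)=\varphi(u_n)-f(z_n)+O(t_n^2)\longrightarrow\varphi(x)-f(z)\le g(x-z).$$

Since $g$ is lsc, the last inequality is an equality. Thus $z\in\Pi(x)$ and $g(u_n-z_n)\to g(x-z)$.

Fix $a,b\in X$ and $\theta>0$. For large $n$ and all $v$ with $\|v-b\|\le\theta$, Lemma 2.2 and (2) give

$$\Delta_{t_n}\varphi(u_n;a+b)-L\theta\le\Delta_{t_n}\varphi(u_n;a+v)\le\Delta_{t_n}f(z_n;a)+\Delta_{t_n}g(u_n-z_n;v)+t_n .$$

Take the infimum over $v$, then the upper limit in $n$, and let $\theta\downarrow0$. As $a$ and $b$ are arbitrary, we obtain for all $k\in X$

$$-L\|k\|\le\limsup_{n\to\infty}\Delta_{t_n}\varphi(u_n;k)\le p(k):=\inf_{a+b=k}\{f^\circ(z;a)+g^\uparrow(x-z;b)\}.$$

By (F3), $p$ is sublinear and is majorized by both $f^\circ(z;\cdot)\le L\|\cdot\|$ and $g^\uparrow(x-z;\cdot)$. In particular, $p$ is real-valued. The Hahn–Banach theorem provides a linear $\zeta\le p$ with $\langle\zeta,h\rangle=p(h)$. This $\zeta$ is continuous and belongs to $D(z)$. $\square$

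The next statement is [4, Theorem 3.2]. It needs neither (H) nor semicontinuity.

**Theorem 3.2.** *If $\varphi(x)$ is finite and attained at $z$, then*
$$\partial_G\varphi(x)\subset\partial_Gf(z)\cap\partial_Gg(x-z).$$
*If moreover $g$ is Gâteaux differentiable at $x-z$ and $\partial_G\varphi(x)\ne\emptyset$, then $\varphi$ is Gâteaux differentiable at $x$ with the same derivative. This also holds with Fréchet differentiability and $\partial_F\varphi(x)$.*

**Proof.** The inclusion follows from (2) with $\eta=0$ and with $b=0$ or $a=0$. When $g$ is differentiable, it forces any subgradient $\zeta$ of $\varphi$ at $x$ to be the derivative of $g$ at $x-z$. Hence

$$\langle\zeta,h\rangle+o(\|h\|)\le\varphi(x+h)-\varphi(x)\le g(x-z+h)-g(x-z)=\langle\zeta,h\rangle+o(\|h\|),$$

where $h\to0$ along any fixed ray in the Gâteaux case, and without restriction in the Fréchet case. $\square$

The assertions of the main theorem are numbered as in [4, Theorem 3.3].

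**Theorem 3.3.** *Let $f,g$ be proper and lsc, and assume* (H) *at $x$.*

(i) *If $\varphi(x)$ is attained at $z$, then*
$$\partial_{MP}\varphi(x)\cap\partial_Cf(z)\cap\partial_Cg(x-z)\neq\emptyset .$$

(ii) *If $\varphi(x)$ is attained at $z$ and $\varphi$ is regular at $x$, then*
$$\partial_C\varphi(x)\subset\partial_Gf(z)\cap\partial_Gg(x-z).$$

(iii) *If $\varphi$ is well-posed at $x$, then $\Pi(x)\neq\emptyset$ and* (1) *holds. If also $\Pi(x)=\{z\}$, then $\partial_C\varphi(x)\subset\partial_Cf(z)\cap\partial_Cg(x-z)$.*

(iv) *If $\varphi(x)$ is strongly attained at $z$ and $f'_{sF}(z)$ exists, then $\varphi'_{sF}(x)$ exists and equals $f'_{sF}(z)$.*

(v) *If $\varphi$ is well-posed at $x$ and $\zeta_z:=f'_{sH}(z)$ exists for every $z\in\Pi(x)$, then*
$$\partial_C\varphi(x)=\overline{\operatorname{co}}^{\,*}\{\zeta_z:z\in\Pi(x)\}. \tag{4}$$
*Hence $\varphi$ is strictly Hadamard differentiable at $x$ if and only if $\zeta_z$ does not depend on $z\in\Pi(x)$, and in that case $\varphi'_{sH}(x)=\zeta_z$.*

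(vi) *If $\varphi$ is well-posed at $x$ and $\partial_Cg(x-z)$ is a singleton $\{\zeta_z\}$ for every $z\in\Pi(x)$, then $\zeta_z=g^\uparrow(x-z;\cdot)$ and the conclusions of* (v) *hold.*

(vii) *If $f$ is uniformly Gâteaux differentiable on $\bigcup_{u\in B(x,\varepsilon)}\Pi_\varepsilon(u)$, then for every $h\in X$*
$$\varphi^\circ(x;h)=\limsup_{\substack{u\to x,\ t\downarrow0\\ z\in\Pi_t(u)}}\langle f'_G(z),h\rangle .$$

**Proof.** (i) Apply Proposition 3.1 with $u_n=x$, $z_n=z$ and $t_n=1/n$. For every $h$ it gives $\zeta\in D(z)$ with

$$\langle\zeta,h\rangle\ge\liminf_{t\downarrow0}\Delta_t\varphi(x;h)\ge-\varphi^\diamond(x;-h)=\min_{\xi\in\partial_{MP}\varphi(x)}\langle\xi,h\rangle .$$

For the second inequality, take $k=h$ in the definition of $\varphi^\diamond(x;-h)$. Thus no $h\in X$ strictly separates the nonempty convex weak\* compact sets $D(z)$ and $\partial_{MP}\varphi(x)$, so they meet.

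(ii) Regularity gives $\partial_C\varphi(x)=\partial_G\varphi(x)$, and Theorem 3.2 applies.

(iii) Fix $h$. Choose $u_n\to x$ and $t_n\downarrow0$ with $\Delta_{t_n}\varphi(u_n;h)\to\varphi^\circ(x;h)$, and pick $z_n\in\Pi_{t_n^2}(u_n)$. By (3), the sequence $(z_n+x-u_n)$ is minimizing, so a subsequence of $(z_n)$ converges. Proposition 3.1 gives $z\in\Pi(x)$ and $\zeta\in D(z)$ with $\varphi^\circ(x;h)\le\langle\zeta,h\rangle$. As $h$ is arbitrary, (1) follows by comparing support functions. The last claim holds because $D(z)$ is convex and weak\* closed.

(iv) Subtracting $\zeta:=f'_{sF}(z)$ from both $f$ and $g$ subtracts it from $\varphi$ and leaves every $\Pi_\eta(u)$ unchanged. So assume that $\zeta=0$. By (3),

$$U_\delta\subset\Pi_{(1+2L)\delta}(x)+2\delta\mathbb B\qquad(0<\delta\le\varepsilon/2),$$

and by strong attainment these sets lie in any given neighborhood of $z$ once $\delta$ is small. Hence, for every $\lambda>0$, (H) holds with some $(\delta,\lambda)$ in place of $(\varepsilon,L)$. By Lemma 2.2, $\varphi$ is $\lambda$-Lipschitz near $x$. This says that $\varphi'_{sF}(x)=0$.

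(v) and (vi) In both cases $D(z)\subset\{\zeta_z\}$ for $z\in\Pi(x)$, by (F2) or by assumption. So (i) gives $\zeta_z\in\partial_C\varphi(x)$, and (iii) gives the other inclusion in (4). The remaining claims follow from (F2) and (F3).

(vii) Use (2) with $a=\pm th$, $b=0$ and $\eta=t^2$. It gives $\Delta_t\varphi(u;\pm h)\le\pm\langle f'_G(z),h\rangle+o(1)$ as $t\downarrow0$, uniformly for $u$ near $x$ and $z\in\Pi_{t^2}(u)$. Equivalently,

$$\Delta_t\varphi(u;h)-o(1)\le\langle f'_G(z),h\rangle\le\Delta_t\varphi(u-th;h)+o(1).$$

Both outer terms have upper limit $\varphi^\circ(x;h)$ as $u\to x$ and $t\downarrow0$, and the sets $\Pi_{t^2}(u)$ are nonempty. Renaming $t^2$ as $t$ gives the formula. $\square$

In [4], assertion (iii) has a single $D(z)$ in place of the hull in (1), and (v) and (vi) claim strict Hadamard differentiability without requiring the $\zeta_z$ to agree. One example refutes all three.

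**Example 3.4.** Let $X=\mathbb R$, $x=0$, $f(z)=z^2$ and $g(y)=y^4-3y^2$. Since $g\ge-9/4$ and $g(0)=0$, we have $-9/4\le\varphi(u)\le u^2$. Thus $z^2\le17/4$ whenever $|u|\le1$ and $z\in\Pi_1(u)$. It follows that (H) holds with $\varepsilon=1$ and that $\varphi$ is well-posed at $0$. As $f$ and $g$ are smooth, the hypotheses of (iii), (v) and (vi) are all satisfied.

From $f(z)+g(-z)=(z^2-1)^2-1$ we get $\varphi(0)=-1$ and $\Pi(0)=\{-1,1\}$, and then $D(\pm1)=\{\pm2\}$. The two bounds $\varphi(u)\le f(u\mp1)+g(\pm1)$ give

$$\varphi(u)\le\varphi(0)-2|u|+u^2 .$$

So $\varphi$ is not even differentiable at $0$, contrary to the published (v) and (vi). By (F1) and (F2), $\partial_C\varphi(0)$ has more than one element. It therefore lies in neither $D(1)$ nor $D(-1)$, contrary to the published (iii). In fact (4) gives $\partial_C\varphi(0)=[-2,2]$, so (1) is an equality here and the convex hull cannot be omitted.

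The error in [4] is an exchange of quantifiers. The minimizer $z$ is extracted after a direction has been fixed, so it may depend on that direction.

**Remark 3.5.** We have read three other points of [4, Theorem 3.3] as its proof requires. In (ii), the printed $\partial_Gg(z-x)$ is a misprint for $\partial_Gg(x-z)$. In (vii), $x$ is the fixed reference point. Finally, the condition $\varphi>-\infty$ near $x$ is not stated there, but it is used whenever an approximate minimizer is chosen.

That condition cannot be dropped. For $f(z)=z^2$ and $g(y)=|y|^{1/2}-y^2$, the value $\varphi(0)=0$ is strongly attained at $0$, while $\varphi(u)=-\infty$ and $\Pi_\varepsilon(u)=\emptyset$ for $u\neq0$. The rest of (H) holds at $0$, but the conclusion of (iv) fails.

**Remark 3.6.** The Lipschitz estimate in Lemma 2.2 is that of [4, Proposition 3.1]. Reading (3) off the same inequality replaces both [4, Lemma 2.2] and the two-sided estimate used there for (iv). It also justifies applying well-posedness at $x$ to approximate minimizers at nearby points, a step not argued in [4].

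Proposition 3.1 replaces three computations of [4]: the one for (i), and those for $f$ and for $g$ in (iii). The use of $t_n^2$-minimizers follows [4]. The function $p$ appears in [4, Corollary 3.5], which also recovers a special case from [5]. There it is introduced after the main theorem, whereas here it is the means of proof. Our proofs of Theorem 3.2, (ii) and (vii) are condensed forms of those in [4].

## 4. Minimal time problems for constant dynamics

Let $\Omega,F\subset X$ be nonempty and closed, and set

$$\rho_F(u):=\inf\{t>0:u\in tF\},\qquad T(u):=\inf_{y\in\Omega}\rho_F(y-u).$$

Then $T=f\Box g$, where $f=\rho_F(-\,\cdot)$ and $g$ is the indicator function of $\Omega$. Let $P(x)$ be the set of $y\in\Omega$ at which the infimum defining $T(x)$ is attained, and let $N^C_\Omega(y)=\partial_Cg(y)$ be the Clarke normal cone.

**Corollary 4.1.** *Assume that $\rho_F$ is Lipschitz on $X$, and let $x\in X$. For every $y\in P(x)$, the set*
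$$E(y):=N^C_\Omega(y)\cap\big(-\partial_C\rho_F(y-x)\big)$$
*meets $\partial_{MP}T(x)$. If $T$ is well-posed at $x$, then*

$$\partial_CT(x)\subset\overline{\operatorname{co}}^{\,*}\bigcup_{y\in P(x)}E(y).$$

**Proof.** Hypothesis (H) holds because $f$ is Lipschitz and $0\le T<+\infty$. Moreover, $\Pi(x)=x-P(x)$ and $D(x-y)=E(y)$. Apply Theorem 3.3(i) and (iii). $\square$

The hull is needed here too. For $X=\mathbb R$, $F=[-1,1]$, $\Omega=\{-1,1\}$ and $x=0$, we have $T(u)=1-|u|$ near $0$. Thus $\partial_CT(0)=[-1,1]$, while $E(\pm1)=\{\mp1\}$. This example contradicts [4, Theorem 4.7(iii), (v) and Corollary 4.10(ii)] as printed.
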